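\documentclass[reqno]{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fv}{\mathfrak{v}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\ATE}{\mathrm{ATE}}
\newcommand{\ATT}{\mathrm{ATT}}
\newcommand{\ATO}{\mathrm{ATO}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dist}{dist}

\title[Universal Least Favorable Submodels for Several Effects]{Universal Least Favorable Submodels for Several Treatment Effects on a Binary Outcome}
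\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A universal least favorable submodel has the efficient influence function of its target among its scores at every point. For a scalar target a curve suffices. We determine what is needed for several targets in the nonparametric model with binary treatment, binary outcome and bounded log-density. We assume that submodels are locally closed, take scores in the supremum norm, and suppose that the nuisance vector (propensity score and two outcome regressions) takes at least three values. For the average treatment effect and the effect on the treated, we identify the smallest closed such submodel through a given distribution. It is generated by reweighting the covariates with functions of the nuisance vector and by moving the three nuisance logits along incompressible flows. It is infinite-dimensional whenever the nuisance vector takes infinitely many values. Adding the overlap-weighted effect forces least favorability for every smooth average of the nuisance vector. Adding instead the best linear projection of the conditional effect, for covariates in $[0,1]^d$, forces the submodel to be locally nonparametric. We derive consequences for efficiency bounds under side information. Finally, from a continuous initial fit whose nuisance vector has no atoms, and under mild conditions on the sample, alternating between the paths of the first two effects can increase the likelihood, solve both score equations and return any prescribed effect in $(-1,1)$, each up to an arbitrarily small tolerance.
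\end{abstract}

\maketitle

\section{Introduction}

Efficiency theory starts from Stein's observation that a nonparametric problem is at least as hard as each of its parametric subproblems \cite{stein,bkrw}. At a given distribution, a subproblem is hardest when its score is the efficient influence function (EIF) of the target. Targeted maximum likelihood estimation (TMLE) makes an algorithm of this by repeatedly fitting such a subproblem \cite{vdlrubin}. For a scalar target, van der Laan and Gruber \cite{vdlgruber} integrated the EIF to obtain a curve that is hardest at all of its points, the \emph{universal least favorable submodel} (ULFS). One likelihood maximization on this curve solves the EIF equation.

Most analyses report several parameters, and one would like a single fitted distribution to serve them all. Kernel debiased plug-in estimation (KDPE) pursues this aim by solving the score equations of a reproducing kernel Hilbert space \cite{cho}. Chen, Liu and Malenica \cite{clm} recast it as a flow on densities, which they present as a kernel surrogate for a ULFS that serves many targets at once. Their proposal raises a question about the object being replaced. \emph{How large must a submodel be if it is least favorable for several parameters at every one of its points?}

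For $k$ parameters one might hope for dimension $k$. In such a model, the likelihood equations would coincide with the $k$ EIF equations for every sample, and the Cram\'er--Rao bounds would equal the nonparametric bounds everywhere. We answer the question for standard treatment effects with the data structure of \cite{clm}, that is, covariates, a binary treatment and a binary outcome. The three parameters simulated there are the average treatment effect (ATE), the risk ratio and the odds ratio. They turn out to be exceptional. The table shows what happens when the ATE is combined with the effect on the treated (ATT), the overlap-weighted effect (ATO), or the best linear projection of the conditional effect (BLP).

\begin{center}
\small
\begin{tabular}{ll}
\toprule
Targets & Submodel required\\
\midrule
ATE, risk ratio, odds ratio & two dimensions suffice\\
ATE, ATT & reweighting and incompressible deformation of the logits\\
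ATE, ATT, ATO & reweighting and unrestricted deformation of the logits\\
ATE, ATT, BLP & all small continuous perturbations\\
\bottomrule
\end{tabular}
\end{center}

\noindent
Here and in the rest of the introduction, log-densities are bounded, the covariate law is unknown, submodels are locally closed, and scores are derivatives in the supremum norm. The nuisance vector, formed by the propensity score and the two outcome regressions, takes at least three values. Statements about the BLP concern covariates with a density on $[0,1]^d$.

\subsection{Contributions}

First, we identify the smallest closed ULFS for the ATE and the ATT (Theorem~\ref{thm:main}). The paths of both parameters preserve volume in the space of the three nuisance logits, and together they generate every divergence-free direction. If the nuisance vector takes $N$ values, at least $4N-1$ dimensions are needed. We also prove the last two rows of the table (Theorem~\ref{thm:more}). Least favorability for a few parameters thus forces least favorability for infinitely many.

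Second, we obtain a converse to Hahn's theorem \cite{hahn} that knowing the propensity score leaves the efficiency bound of the ATE unchanged. Every parametric model whose nuisance vector takes infinitely many values strictly lowers the bound of the ATE or the ATT on a dense open set. Every finite system of nondegenerate smooth restrictions does the same for the ATE, the ATT or the BLP (Corollary~\ref{cor:bounds}).

Third, for covariates in $[0,1]^d$, we consider averages of analytic functions of the nuisance vector whose first derivatives are continuous up to outcome probabilities $0$ and $1$. Only affine combinations of the two counterfactual means share a finite-dimensional ULFS with the ATE through every distribution (Theorem~\ref{thm:averages}).

Finally, we show that least favorable directions, likelihood ascent and solved score equations do not determine the estimate. Suppose that the initial fit is continuous, that its nuisance vector has no atoms and takes distinct values on the sample, and that all four treatment--outcome patterns are observed. Then alternating between the ATE and ATT paths can achieve all three properties and end at any effect in $(-1,1)$, up to any positive tolerance (Theorem~\ref{thm:path}).

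\subsection{Related Work}

For vector targets, van der Laan and Gruber \cite{vdlgruber} replace the ULFS by a one-dimensional path whose direction combines the EIFs with data-dependent weights. This device is developed in \cite{levy,rytgaard,wei} and applied to larger score families in \cite{pimentel}. The flow of \cite{clm} is also one-dimensional and data dependent. These paths are built to solve several equations at their endpoint, and they need not be least favorable for any single target. We are not aware of an earlier determination of the smallest submodel that is least favorable for the ATE and the ATT everywhere. The submodels we find consist of transformations of the fitted nuisance values. Such transformations are used for estimation in \cite{qiu,calibration}.

Our use of Lie brackets has a parametric precedent. Cox and Reid \cite{coxreid} note that nuisance parameters can be made orthogonal to a scalar parameter, while for a vector parameter the required integrability conditions may fail. Hahn \cite{hahn} showed that the propensity score is uninformative for the ATE but informative for the ATT. Chen and Santos \cite{chensantos} show that a restriction that shrinks the tangent space yields an efficiency gain for some parameter, which may depend on the restriction. In our results the parameters are fixed and the restriction varies.

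The tools come from geometric control. Orbits of families of vector fields go back to Sussmann \cite{sussmann}, and the enlargement of a family by conjugation and limits is described in \cite{jurdjevic}. Simultaneous control of many points by a few vector fields is studied in \cite{agrachev,cuchiero}. The fact that shears generate the polynomial divergence-free fields is due to Anders\'en \cite{andersen}. In our problem the two fields are dictated by the estimands, and the ATT couples all covariate values through an integral. The main work is to remove this coupling and then produce the shears.

\section{Problem Setup and Notation}

Let $\nu$ be a probability measure on a covariate space $\X$. Whenever $\X=[0,1]^d$, we take $\nu$ to be Lebesgue measure. An observation is $O=(X,A,Y)\in\X\times\{0,1\}^2$. The model $\M$ consists of the laws whose density with respect to $\nu$ times counting measure has a bounded logarithm. Write
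\[
g(x)=P(A=1\mid X=x),\qquad Q_a(x)=P(Y=1\mid A=a,X=x),\qquad \tau=Q_1-Q_0 .
\]
Let $\Lambda(t)=\log(1+e^t)$ and let $\sigma=\Lambda'$ be the logistic function. We use the coordinates
\[
g=\sigma(\gamma),\qquad Q_a=\sigma(l_a),\qquad
\frac{dP_X}{d\nu}=\frac{e^{\omega}}{\int e^{\omega}\,d\nu}.
\]
We call $\theta=(\gamma,l_1,l_0)$ the \emph{nuisance vector}. The pair $z=(\theta,\omega)$ ranges over the Banach space $\B=L^\infty(\nu;\R^4)$, where $\R^4$ carries the maximum norm. It determines a law $P_z\in\M$ with density $p_z$. Two points give the same law exactly when they differ by a constant in $\omega$.

Let $K(\theta)\subset\R^3$ be the essential range of $\theta$, which is compact, and define the open set
\[
\Omega=\{z\in\B: K(\theta)\text{ has at least three points}\}.
\]

\noindent\textbf{Notation:} The standard basis of $\R^4$ is $\partial_\gamma,\partial_1,\partial_0,\partial_\omega$. We write $\E$ for expectation under $P_z$, $P_n$ for the empirical measure, and $L^2_0(P)$ for the mean-zero square-integrable functions. A function on $\X$ is called constant if it is so $\nu$-almost everywhere. Smooth means $C^\infty$.

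\subsection{Target Parameters}

An \emph{average} is a parameter $\Psi_F(P)=\E\,F(g,Q_1,Q_0)$ with $F$ smooth on $(0,1)^3$. The counterfactual means $\mu_a=\E\,Q_a$ are examples. Our main targets are
\[
\psi_{\ATE}=\E\,\tau,\qquad
\psi_{\ATT}=\frac{\E[g\tau]}{\E\, g},\qquad
\psi_{\ATO}=\frac{\E[g(1-g)\tau]}{\E[g(1-g)]};
\]
see \cite{hahn,li}. For $\X=[0,1]^d$, put $u(x)=(1,x_1,\dots,x_d)$. The BLP is the vector $\beta$ that minimizes $\E(\tau-\beta^{\mathsf T}u)^2$.

A parameter is \emph{multi-affine} if it is a smooth function of finitely many averages $\Psi_{F_j}$, where each $F_j$ is affine in each argument separately. The ATE, the ATT, the effect on the untreated, the risk ratio and the odds ratio are multi-affine.

\section{Preliminaries}

\subsection{Scores}

A curve through $z$ with velocity $v=(v_\gamma,v_1,v_0,v_\omega)\in\B$ has score
\[
s_z(v)=v_\omega-\E\, v_\omega+v_\gamma(A-g)+Av_1(Y-Q_1)+(1-A)v_0(Y-Q_0).
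\]
The map $s_z$ has kernel $\R\partial_\omega$, and its range is the set of bounded elements of $L_0^2(P_z)$.

A \emph{field} is a smooth map $Z:\B\to\B$, and $\Phi^Z_t$ denotes its flow. The Lie bracket is $[N,Z]=\ad_NZ=DZ\cdot N-DN\cdot Z$. Let $\fa$ be the set of smooth maps $Z:\R^3\to\R^4$. We identify $Z\in\fa$ with the field $z\mapsto Z\circ\theta$, and with a vector field on $\R^4$ that does not depend on $\omega$. Flows and brackets of these fields are computed pointwise in $x$. Define
\[
\dv Z=\frac{\partial Z_\gamma}{\partial\gamma}+\frac{\partial Z_1}{\partial l_1}+\frac{\partial Z_0}{\partial l_0},
\qquad
\fv=\{Z\in\fa:\dv Z=0\}.
\]
The $\omega$-component of a field in $\fv$ is unrestricted.

\subsection{Influence functions}

Differentiation along curves shows that the canonical gradient of $\Psi_F$ in $\M$ is $s_z(\nabla F)$, where
\begin{equation}\label{eq:grad}
\nabla F=F_g\,\partial_\gamma+\frac{F_{Q_1}}{g}\,\partial_1+\frac{F_{Q_0}}{1-g}\,\partial_0+F\,\partial_\omega\in\fa
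\end{equation}
and subscripts on $F$ denote partial derivatives. By the chain rule, the canonical gradients of the three effects are $\phi^*_{\ATE}=s_z(U)$, $\phi^*_{\ATT}=s_z(V)/\E\, g$ and $\phi^*_{\ATO}=s_z(W)/\E[g(1-g)]$, where
\begin{align}
U&=(1+e^{-\gamma})\,\partial_1-(1+e^{\gamma})\,\partial_0+\tau\,\partial_\omega,\label{eq:U}\\
V&=gU+(\tau-\psi_{\ATT})\,\partial_\gamma-\psi_{\ATT}\,g\,\partial_\omega,\label{eq:V}\\
W&=g(1-g)U+(1-2g)(\tau-\psi_{\ATO})\,\partial_\gamma-\psi_{\ATO}\,g(1-g)\,\partial_\omega.\label{eq:W}
\end{align}
The canonical gradient of the BLP is $(\E\,uu^{\mathsf T})^{-1}(s_z(B_j))_{j=0}^d$, where
\begin{equation}\label{eq:B}
B_j=u_jU-u_j(\beta^{\mathsf T}u)\,\partial_\omega .
\end{equation}

\subsection{Least favorable submodels}

A \emph{submodel} is a set $S\subset\B$ that satisfies $S+\R\partial_\omega=S$ and is locally closed, meaning that it is relatively closed in some open set. Its tangent cone at $z\in S$ is
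\[
T_zS=\{v\in\B:\dist(z+tv,S)=o(|t|)\text{ as }t\to0\}.
\]
This is the set of velocities of curves in $S$ through $z$. It is closed, and it is stable under multiplication by real numbers and under addition of $\R\partial_\omega$.

\begin{definition}[ULFS for several parameters]\label{def:ulfs}
A submodel $S$ is a \emph{ULFS} for a family of parameters if, at every $z\in S$, the canonical gradient in $\M$ of each parameter belongs to $s_z(T_zS)$.
\end{definition}

In words, $S$ contains a locally least favorable path for each parameter through each of its points. For one parameter with nonzero gradient, a short piece of the curve of \cite{vdlgruber} is an example.

The \emph{efficiency bound in $S$} at $z$ is the squared norm of the projection of the canonical gradient onto the closed span of $s_z(T_zS)$. We call $S$ \emph{parametric of dimension $m$} if it is an embedded $C^1$ submanifold of $\B$ of dimension $m+1$; the extra dimension is $\R\partial_\omega$. The bound is then the Cram\'er--Rao bound. We call $S$ \emph{finitely restricted} if it is the zero set, within an open set, of $k\ge1$ parameters that are $C^1$ in $z$ and have linearly independent canonical gradients at every point of $S$.

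\begin{lemma}\label{lem:bounds}
A parametric or finitely restricted submodel is a ULFS for a parameter with bounded canonical gradient if and only if its efficiency bound equals the bound in $\M$ at every point.
\end{lemma}

\subsection{Invariant Sets}

We use Nagumo's invariance theorem in the Banach space form due to Martin.

\begin{theorem}[Nagumo--Martin \cite{martin}]\label{thm:nagumo}
Let $S$ be relatively closed in an open subset $G$ of a Banach space, and let $Z$ be a locally Lipschitz vector field on $G$. Suppose that $\dist(z+tZ(z),S)=o(t)$ as $t\downarrow0$ for every $z\in S$. Then a forward trajectory of $Z$ that starts in $S$ stays in $S$ for as long as it stays in $G$.
\end{theorem}

Our tangent cones are symmetric, so the theorem will apply in both time directions.

\section{Constructing Joint Submodels}\label{sec:construct}

We describe three submodels through a given $z=(\theta,\omega)$. The proofs for this section and of Lemma~\ref{lem:bounds} are in Appendix~\ref{app:A}.

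\begin{proposition}[The two counterfactual means]\label{prop:means}
For $(t_1,t_0)\in\R^2$, keep $\gamma$ and replace the other coordinates of $z$ by
\begin{equation}\label{eq:means}
\begin{gathered}
l_1'=l_1+\frac{t_1}{g},\qquad l_0'=l_0+\frac{t_0}{1-g},\\
\omega'=\omega+g\{\Lambda(l_1')-\Lambda(l_1)\}+(1-g)\{\Lambda(l_0')-\Lambda(l_0)\}.
\end{gathered}
\end{equation}
The resulting two-dimensional submodel is a ULFS for every smooth function of $(\mu_1,\mu_0)$. Taking $(t_1,t_0)=(t,-t)$ gives $\Phi^U_t(z)$ for all $t\in\R$.
\end{proposition}

A \emph{deformation} of $\R^3$ is a finite composition of time-one maps of smooth, compactly supported vector fields. It is \emph{incompressible} if these fields can be taken divergence free, in which case it preserves Lebesgue measure. With closures taken in $\B$, define
\begin{align*}
\cV(z)&=\operatorname{cl}\{(\Phi\circ\theta,\ \omega+f\circ\theta):\ \Phi\text{ an incompressible deformation},\ f\in C^\infty(\R^3)\},\\
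\cD(z)&=\operatorname{cl}\{(\Phi\circ\theta,\ \omega+f\circ\theta):\ \Phi\text{ a deformation},\ f\in C^\infty(\R^3)\}.
\end{align*}

\begin{proposition}[Deformation submodels]\label{prop:deform}
The submodel $\cV(z)$ is a ULFS for all multi-affine parameters. The submodel $\cD(z)$ is a ULFS for all smooth functions of finitely many averages.
\end{proposition}

Volume enters through the identity
\begin{equation}\label{eq:div}
\dv\nabla F=g(1-g)F_{gg}+\frac{Q_1(1-Q_1)}{g}F_{Q_1Q_1}+\frac{Q_0(1-Q_0)}{1-g}F_{Q_0Q_0},
\end{equation}
whose right side vanishes when $F$ is affine in each argument.

\section{Theoretical Results}

\subsection{The Smallest Joint Submodel}

The submodel $\cV(z)$ serves every multi-affine parameter, so it may seem far too large for two of them. Our main theorem shows that all of it is needed. Both theorems of this subsection are proved in Appendix~\ref{app:B}.

\begin{theorem}[ATE and ATT]\label{thm:main}
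Let $S$ be a ULFS for the ATE and the ATT, and let $z=(\theta,\omega)\in S\cap\Omega$. Then
\[
Z\circ\theta\in T_zS\qquad\text{for every }Z\in\fv .
\]
In particular, $S\cap\Omega$ is a ULFS for all multi-affine parameters. For every $z\in\Omega$, the smallest closed ULFS for the ATE and the ATT that contains $z$ is $\cV(z)$.
\end{theorem}

The proof has three steps. We first carry the ATT direction along the ATE path to infinite time in both directions, where the treatment effect becomes homogeneous. This splits \eqref{eq:V} into its three terms. We next tilt the covariate law to separate the integral $\psi_{\ATT}$ from the pointwise terms. The fields that remain generate $\fv$ by explicit brackets. Analyticity lets us use these long paths even when $S$ contains only short pieces of them.

\begin{theorem}[One more target]\label{thm:more}
Let $S$ be a ULFS for the ATE and the ATT, and let $z=(\theta,\omega)\in S\cap\Omega$.
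\begin{enumerate}[label=(\alph*)]
\item If $S$ is also a ULFS for the ATO, then $Z\circ\theta\in T_zS$ for every $Z\in\fa$, and $S\cap\Omega$ is a ULFS for all averages. The smallest closed ULFS for the three effects that contains $z$ is $\cD(z)$.
\item If $\X=[0,1]^d$ and $S$ is also a ULFS for the BLP, then there is $r>0$ such that $z+h\in S$ for every continuous $h:\X\to\R^4$ with $\|h\|<r$.
\end{enumerate}
\end{theorem}

\subsection{Dimension and Efficiency Bounds}

We call $S$ \emph{locally nonparametric} at $z$ if $s_z(T_zS)$ spans a dense subspace of $L^2_0(P_z)$. This holds in Theorem~\ref{thm:more}(b). With one or two covariates, the ATE and the ATT alone can force it. The results of this subsection and the next are proved in Appendix~\ref{app:C}.

\begin{corollary}[Size of a joint submodel]\label{cor:size}
Let $S$ be a ULFS for the ATE and the ATT, and let $z=(\theta,\omega)\in S$.
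\begin{enumerate}[label=(\alph*)]
\item If $S$ is parametric and $K(\theta)$ has at least $N\ge3$ points, then $S$ has dimension at least $4N-1$. If $K(\theta)$ is infinite, then $S$ is not parametric.
\item If $\X=[0,1]^d$ with $d\le2$, and $\theta$ is injective and Lipschitz, then $S$ is locally nonparametric at $z$.
\end{enumerate}
Part (b) fails for $d=3$: if $\theta(x)=x$, then the closed span of the scores of $\cV(z)$ at $z$ has infinite codimension in $L_0^2(P_z)$.
\end{corollary}

If $\X$ has $N\ge 3$ points with distinct nuisance vectors, then $4N-1$ is the dimension of the whole model $\M$.

\begin{corollary}[Side information]\label{cor:bounds}
Say that $S$ \emph{helps} a parameter at $z\in S$ if its efficiency bound in $S$ at $z$ is strictly smaller than its bound in $\M$.
\begin{enumerate}[label=(\alph*)]
\item Let $S$ be parametric, with $K(\theta)$ infinite at each of its points. Then $S$ helps the ATE or the ATT at every point of a dense open subset of $S$.
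\item Let $\X=[0,1]^d$ and let $S\subset\Omega$ be finitely restricted. Then $S$ helps the ATE, the ATT or a coordinate of the BLP at every point of a dense open subset of $S$. If $d\le2$, each $z\in S$ with injective Lipschitz $\theta$ is a limit of points at which $S$ helps the ATE or the ATT.
\end{enumerate}
\end{corollary}

By contrast, neither the family \eqref{eq:means} nor the model with known propensity score helps $\mu_1$ or $\mu_0$ at any point.

\subsection{Averages Compatible with the ATE}

The ATT is not unusual in this respect. Within a broad class of averages, Proposition~\ref{prop:means} covers every case in which finite dimension always suffices.

\begin{theorem}[Dichotomy for averages]\label{thm:averages}
Let $\X=[0,1]^d$. Let $F$ be real analytic on $(0,1)^3$, with first derivatives that extend continuously to $g\in(0,1)$, $(Q_1,Q_0)\in[0,1]^2$.
\begin{enumerate}[label=(\alph*)]
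\item If $F=c+c_1Q_1+c_0Q_0$ for constants $c,c_1,c_0$, then every $z\in\B$ lies in a two-dimensional ULFS for the ATE and $\Psi_F$.
\item Otherwise, for each integer $r\ge0$, there is a dense $G_\delta$ set of $\theta\in C^r(\X;\R^3)$ such that, for every $\omega$, the point $(\theta,\omega)$ lies in no parametric ULFS for the ATE and $\Psi_F$.
\end{enumerate}
\end{theorem}

Part (b) includes the expected conditional covariance $\E[g(1-g)\tau]$, the second moment $\E\,\tau^2$, and even the marginal means of $A$ and $Y$.

\subsection{Path Dependence of Targeting}

Let $\X=[0,1]^d$. For continuous $z$, the empirical log-likelihood $\ell_n(z)=P_n\log p_z$ is well defined. An \emph{alternating path} is a concatenation of finitely many pieces of trajectories of $\pm U$ and $\pm V$. Up to a change of time, each piece follows the one-dimensional ULFS of the ATE or of the ATT. The corresponding paths for $\mu_1$ and $\mu_0$ never leave the family \eqref{eq:means}. The next result, proved in Appendix~\ref{app:D}, shows how much changes for the ATE and the ATT.

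\begin{theorem}[Any value can be reached]\label{thm:path}
Let $z^0=(\theta^0,\omega^0)$ be continuous on $[0,1]^d$, and suppose that the law of $\theta^0(X)$ has no atoms. Suppose that the values $\theta^0(X_1),\dots,\theta^0(X_n)$ are distinct and that all four values of $(A,Y)$ occur in the sample. For every $c\in(-1,1)$ and $\delta>0$ there is an alternating path $(z^t)_{0\le t\le1}$ from $z^0$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\ell_n(z^t)\ge\ell_n(z^s)-\delta$ whenever $s\le t$;
\item $|P_n\phi^*_{\ATE}|<\delta$ and $|P_n\phi^*_{\ATT}|<\delta$ at $z^1$;
\item $|\psi_{\ATE}-c|<\delta$ and $|\psi_{\ATT}-c|<\delta$ at $z^1$.
\end{enumerate}
\end{theorem}

For an i.i.d.\ sample from any law in $\M$, the conditions on the sample hold with probability tending to one. One may start at the true law, if it satisfies the conditions on $z^0$, and take $\delta=e^{-n}$. Least favorable directions together with (i) and (ii) therefore do not imply consistency.

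The paths in Theorem~\ref{thm:path} are chosen adversarially, and the theorem makes no claim about the steepest-ascent path used in practice. It is also compatible with the efficiency theorem of \cite{clm}, which assumes empirical process and remainder conditions at the final iterate. It shows that such conditions cannot be deduced from least favorable directions, (i) and (ii) alone.

\section{Discussion and Future Work}

For one target, passing from a local to a universal least favorable submodel costs no extra dimension. For the ATE and the ATT it costs infinitely many, unless the nuisance vector takes finitely many values. A fixed submodel that is least favorable for both must then be infinite-dimensional, like the score space of KDPE. Theorem~\ref{thm:main} says which scores it must have. None of this affects the usual first-order theory of multivariate TMLE, which needs only local least favorability.

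The results have three main limits. First, the covariate law is unknown and is updated along the paths. If it is frozen, as in the simulations of \cite{clm}, then $\E\log(1-g)$ is conserved by both flows, because $\E[g(\tau-\psi_{\ATT})]=0$. The smallest submodel is then different, and we have not determined it. Second, Definition~\ref{def:ulfs} asks for the EIF to be a score. Outside the two classes of Lemma~\ref{lem:bounds}, this may be stronger than equality of efficiency bounds. Third, the first step of the proof uses the binary outcome.

Continuous outcomes and longitudinal treatments are natural next cases. It would also be useful to know how many dimensions are needed for least favorability up to a given error, since this bears on the choice of rank in kernel approximations.

\appendix

\section{Constructions and Tangent Fields}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:bounds}]
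Write the canonical gradient as $s_z(v)$. The two bounds agree exactly when $s_z(v)$ lies in the closed span of $s_z(T_zS)$. We must show that this implies $v\in T_zS$. If $S$ is parametric, then $T_zS$ is a finite-dimensional space that contains the kernel of $s_z$, and the claim follows. If $S=\{J=0\}$ is finitely restricted, then $DJ(z)$ is onto, so $T_zS=\ker DJ(z)$ by the implicit function theorem. Every element of the closed span of $s_z(T_zS)$ is orthogonal to the canonical gradients of $J$. Hence $DJ(z)v=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:means}]
The derivatives of \eqref{eq:means} in $t_1$ and $t_0$ are
\[
g^{-1}\partial_1+\sigma(l_1')\,\partial_\omega
\qquad\text{and}\qquad
(1-g)^{-1}\partial_0+\sigma(l_0')\,\partial_\omega .
\]
By \eqref{eq:grad}, these are $\nabla Q_1$ and $\nabla Q_0$ at the current point, and their difference is $U$. The family is embedded because $(t_1,t_0)$ is a continuous function of $(l_1',l_0')$.
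\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:deform}]
Let $Z\in\fv$ have compact support. Its flow sends $(\theta',\omega')$ to $(\Phi_t\circ\theta',\omega'+f_t\circ\theta')$, with $\Phi_t$ an incompressible deformation and $f_t$ smooth. It therefore preserves the set whose closure is $\cV(z)$, and by continuity it preserves $\cV(z)$. So $Z$ is tangent to $\cV(z)$ at every point. The same holds for any $Z\in\fv$, since on a compact set it agrees with a compactly supported member of $\fv$. To see this, write its first three components as a curl and cut off the potential.

At a fixed point, the canonical gradient of a multi-affine parameter is the score of a linear combination of the fields $\nabla F_j$. This combination is in $\fv$ by \eqref{eq:div}. The argument for $\cD(z)$ is the same with $\fa$ in place of $\fv$.
\end{proof}

For a submodel $S$, let $\fL$ be the set of fields $Z$ with $Z(z)\in T_zS$ for all $z\in S$. Let $E_z$ be the closure of $\{Z(z):Z\in\fL\}$ in $\B$.

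\begin{lemma}[Tangent fields]\label{lem:tools}
Let $z\in S$ and $N\in\fL$.
\begin{enumerate}[label=(\alph*)]
\item The set $\fL$ is a Lie algebra, and $E_z$ is a closed linear space contained in $T_zS$. Thus a field lies in $\fL$ if and only if its value at each $y\in S$ lies in $E_y$.
\item \emph{(Continuation.)} Let $Z\in\fL$ and suppose that the flow of $N$ exists for all time. If
\[
Z^t(z):=D\Phi^N_t(z)^{-1}Z(\Phi^N_t(z))
\]
is a real-analytic function of $t\in\R$ with values in $\B$, then $Z^t(z)\in E_z$ for all $t\in\R$.
\item \emph{(Transport.)} Let $Z$ be any field. If $Z$ is tangent to $S$ at the points $\Phi^N_{t_k}(z)$ for a sequence $t_k\to0$, then $Z(z)\in T_zS$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $N,Z\in\fL$. By Theorem~\ref{thm:nagumo}, compositions of their flows for short times keep $z$ in $S$. The curve $\Phi^N_t\Phi^Z_t(z)$ has velocity $N(z)+Z(z)$. As $t\downarrow0$,
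\[
\Phi^Z_{-\sqrt t}\,\Phi^N_{-\sqrt t}\,\Phi^Z_{\sqrt t}\,\Phi^N_{\sqrt t}(z)=z+t[N,Z](z)+o(t),
\]
and exchanging $N$ and $Z$ gives the opposite sign. Hence $N+Z$ and $[N,Z]$ belong to $\fL$. The rest follows because $T_zS$ is closed and stable under real multiples.

(b) The $k$th derivative of $Z^t(z)$ at $t=0$ is $(\ad_N^kZ)(z)\in E_z$. A continuous linear functional that vanishes on $E_z$ therefore vanishes on $Z^t(z)$ for all $t$, by the identity theorem. Apply the Hahn--Banach theorem.

(c) For large $k$, Theorem~\ref{thm:nagumo} shows that the smooth map $\Phi^N_{-t_k}$ sends a neighborhood of $\Phi^N_{t_k}(z)$ in $S$ into $S$. Hence $Z^{t_k}(z)\in T_zS$. Let $k\to\infty$.
\end{proof}

We use one observation to check analyticity. If $f(t,\vartheta)$ is real analytic on $\R\times\R^3$, then $t\mapsto f(t,\theta(\cdot))$ is real analytic with values in $L^\infty(\nu)$, by Cauchy estimates that are uniform on $K(\theta)$. Products, integrals against bounded functions, and ratios of such integrals with positive denominators inherit this property.

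\section{The Smallest Joint Submodel}\label{app:B}

Let $S$ be a ULFS for the ATE and the ATT. Since $\Omega$ is open, $S\cap\Omega$ is again a ULFS with the same tangent cones. In this appendix we assume $S\subset\Omega$, except in the proofs of minimality. Thus $U,V\in\fL$.

\begin{lemma}\label{lem:hetero}
If $z\in\Omega$, then $\tau$ is nonconstant at $\Phi^U_t(z)$ for all sufficiently small $t\ne0$.
\end{lemma}

\begin{proof}
For $\vartheta=(\gamma,l_1,l_0)\in\R^3$, the value $\tau_t(\vartheta)$ of $\tau$ at time $t$ satisfies
\[
1+\tau_t(\vartheta)=\sigma\Bigl(l_1+\frac tg\Bigr)+\sigma\Bigl(-l_0+\frac{t}{1-g}\Bigr).
\]
This is unchanged by the involution $\iota(\gamma,l_1,l_0)=(-\gamma,-l_0,-l_1)$. We claim that the function $t\mapsto\tau_t(\vartheta)$ determines $\vartheta$ up to $\iota$. Applying $\iota$ if necessary, assume $g\le1/2$. The two terms have complex poles at
\[
-gl_1+i\pi g(2k+1)\qquad\text{and}\qquad(1-g)l_0+i\pi(1-g)(2k+1),\qquad k\in\mathbb Z .
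\]
All residues are positive, so no poles cancel. The smallest positive imaginary part of a pole determines $g$. If $g<1/2$, the only pole at that height determines $l_1$, and subtracting the first term then determines $l_0$. If $g=1/2$, the poles determine the set $\{-l_1,l_0\}$, and hence $\vartheta$ up to $\iota$. This proves the claim.

Among three points of $K(\theta)$ there are thus two, $\vartheta$ and $\vartheta'$, for which the analytic function $\tau_t(\vartheta)-\tau_t(\vartheta')$ is not identically zero. Its zeros are isolated.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $\psi=\psi_{\ATT}$.

\medskip\noindent
\emph{Step 1: the fields $gU$, $g\partial_\omega$ and $R=(\tau-\psi)\partial_\gamma$ belong to $\fL$.}

Fix $z\in S$, and let $\tau_t$ and $\psi_t$ be the values of $\tau$ and $\psi$ at $\Phi^U_t(z)$. The fields $gU$ and $g\partial_\omega$ commute with $U$, since $U$ does not move $g$ and does not depend on $\omega$. Pulling \eqref{eq:V} back by the flow of $U$ therefore gives
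\[
V^t(z)=gU-\psi_t\,g\,\partial_\omega+(\tau_t-\psi_t)\,H_t,
\qquad H_t=D\Phi^U_t(z)^{-1}\partial_\gamma .
\]
By \eqref{eq:means} this is analytic in $t$, so $V^t(z)\in E_z$ for all $t\in\R$ by Lemma~\ref{lem:tools}(b).

The vector $H_t$ is the $\gamma$-derivative of $\Phi^U_{-t}$, evaluated at $\Phi^U_t(z)$. Since $\gamma$ is bounded and $0\le\Lambda'\le1$, formula \eqref{eq:means} gives $\|H_t\|\le C(1+|t|)$, with $C$ depending on $z$. Since $1/g$ and $1/(1-g)$ exceed one, $\|\tau_t\mp1\|\le Ce^{-|t|}$ as $t\to\pm\infty$. The number $\psi_t$ is a weighted mean of $\tau_t$, so it obeys the same bound. Hence
\[
V^t(z)\longrightarrow gU\mp g\,\partial_\omega\quad\text{in }\B\qquad\text{as }t\to\pm\infty .
\]
Both limits lie in $E_z$. By Lemma~\ref{lem:tools}(a), the fields $gU$ and $g\partial_\omega$ belong to $\fL$, and so does $R=V-gU+\psi g\partial_\omega$.

\medskip\noindent
\emph{Step 2: the fields}
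\begin{equation}\label{eq:three}
\partial_\gamma,\qquad \tau\,\partial_\gamma,\qquad \tau\sigma'(\gamma)\,\partial_\omega
\end{equation}
\emph{belong to $\fL$.}

We prove tangency at $z\in S$ in four cases, each of which uses the previous ones.

\emph{Case 1: $\E[\tau\mid g]$ is nonconstant.} The flow of $g\partial_\omega$ sends $\omega$ to $\omega+tg$. Pulling back $R$ by this flow gives
\[
R^t(z)=\{\tau-m(t)\}\{\partial_\gamma-t\sigma'(\gamma)\,\partial_\omega\},
\qquad
m(t)=\frac{\E[g\tau e^{tg}]}{\E[ge^{tg}]} .
\]
This lies in $E_z$ for all $t$, by Lemma~\ref{lem:tools}(b). The function $m$ is bounded. It is also nonconstant: otherwise $\E[g\{\tau-m(0)\}e^{tg}]=0$ for all $t$, which gives $\E[\tau\mid g]=m(0)$. A ratio of two affine functions that is bounded on the real line is constant. It follows that $1$, $t$, $m(t)$ and $tm(t)$ are linearly independent. The vectors that multiply these four functions in $R^t(z)$ therefore lie in $E_z$. Up to sign, they include those in \eqref{eq:three}.

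\emph{Case 2: $g$ is nonconstant.} Choose $c\in\R$ and $\epsilon>0$ such that both sets $G_\pm=\{\pm(g-c)>\epsilon\}$ have positive measure. By Step 1, $N=(g-c)U$ belongs to $\fL$. At each $x$, its flow is that of $U$ run for time $t(g(x)-c)$. At the point $\Phi^N_t(z)$, consider
\[
\Delta(t)=\E[\tau\mid X\in G_+]-\E[\tau\mid X\in G_-].
\]
This is analytic in $t$ and tends to $2$ as $t\to\infty$. Hence $\Delta(t)\ne0$ for small $t\ne0$, and Case 1 applies at these points. Lemma~\ref{lem:tools}(c) gives tangency at $z$.

\emph{Case 3: $g$ is constant and $\tau$ is not.} Along the flow of $R$, the first coordinate is $\gamma+t(\tau-\psi)+o(t)$ in $L^\infty(\nu)$. It is nonconstant for small $t\ne0$. Apply Case 2 and Lemma~\ref{lem:tools}(c).

\emph{Case 4: $g$ and $\tau$ are both constant.} By Lemma~\ref{lem:hetero}, Case 3 applies at $\Phi^U_t(z)$ for small $t\neq0$. Apply Lemma~\ref{lem:tools}(c) once more.

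\medskip\noindent
\emph{Step 3: $\fv\subset\fL$.}

Let $\fg=\fa\cap\fL$. It is a Lie algebra, and it contains every smooth locally uniform limit of its members. For $k\ge1$, the derivative $\sigma^{(k)}$ is $\sigma(1-\sigma)$ times a polynomial in $\sigma$ of degree exactly $k-1$. By the Weierstrass theorem,
\begin{equation}\label{eq:dense}
\operatorname{span}\{\sigma^{(k)}:k\ge1\}\text{ is dense in }C(\R)\text{ for locally uniform convergence.}
\end{equation}
Below, $f$ and $\tilde f$ are arbitrary smooth functions of one variable.

Bracketing $\tau\sigma'(\gamma)\partial_\omega$ repeatedly with $\partial_\gamma$ and using \eqref{eq:dense} gives $\tau f(\gamma)\partial_\omega\in\fg$. We may therefore delete the $\omega$-components of $gU$ and $(1-g)U$, and obtain
\[
\partial_1-e^{\gamma}\partial_0\in\fg,\qquad e^{-\gamma}\partial_1-\partial_0\in\fg .
\]
Their brackets with $\partial_\gamma$ give $e^\gamma\partial_0,\ e^{-\gamma}\partial_1\in\fg$, and hence $\partial_1,\partial_0\in\fg$. Bracketing $\tau\partial_\gamma$ repeatedly with $\partial_1$, or with $\partial_0$, and using \eqref{eq:dense} gives
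\[
f(l_1)\,\partial_\gamma\in\fg,\qquad f(l_0)\,\partial_\gamma\in\fg .
\]
Next, for $k\ge0$,
\begin{align*}
\ad_{e^\gamma\partial_0}^k\,[f(l_0)\partial_\gamma,\ e^{-\gamma}\partial_1]&=-e^{(k-1)\gamma}f^{(k)}(l_0)\,\partial_1,\\
\ad_{e^{-\gamma}\partial_1}^k\,[f(l_1)\partial_\gamma,\ e^{\gamma}\partial_0]&=e^{-(k-1)\gamma}f^{(k)}(l_1)\,\partial_0 .
\end{align*}
By the Stone--Weierstrass theorem, $\fg$ contains $h(\gamma,l_0)\partial_1$ and $h(\gamma,l_1)\partial_0$ for all smooth $h$. It also contains $h(l_1,l_0)\partial_\gamma$, because
\[
[f(l_0)\partial_1,\ \tilde f(l_1)\partial_\gamma]=f(l_0)\tilde f'(l_1)\,\partial_\gamma .
\]

Thus $\fg$ contains all coordinate shears, and we finish as in \cite{andersen}. Let $(\xi,\eta,\zeta)$ be any ordering of $(\gamma,l_1,l_0)$, and let $M=\xi^a\eta^b\zeta^c$ be a monomial. Then
\[
[\eta^b\zeta^c\,\partial_\xi,\ \xi^a\,\partial_\eta]=M_\xi\,\partial_\eta-M_\eta\,\partial_\xi .
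\]
These fields span the curls of all polynomial vector fields on $\R^3$. A smooth divergence-free field on $\R^3$ is the curl of a smooth field, and the latter is a limit of polynomial fields in $C^1$ on compact sets. So $\fg$ contains every $Z\in\fv$ with $Z_\omega=0$.

The component $Z_\gamma$ of such a field can be any smooth function, since the equation $\dv Z=0$ can be solved for $Z_1$. Finally, $[Z,g\partial_\omega]=Z_\gamma\,g(1-g)\,\partial_\omega$, so $\fg$ contains every smooth multiple of $\partial_\omega$. This proves $\fv\subset\fL$, which is the first claim. The second follows from \eqref{eq:div}.

\medskip\noindent
\emph{Minimality.} Let $S$ be a closed ULFS containing $z\in\Omega$. The flows of compactly supported fields in $\fv$ act on $\theta$ by diffeomorphisms, so they preserve $\Omega$. By Step 3 and Theorem~\ref{thm:nagumo}, they preserve $S\cap\Omega$. Every point $(\Phi\circ\theta,\omega+f\circ\theta)$ in the definition of $\cV(z)$ is reached from $z$ by finitely many such flows. Hence $\cV(z)\subset S$. By Proposition~\ref{prop:deform}, $\cV(z)$ is itself a closed ULFS.\qed

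\subsection{Proof of Theorem~\ref{thm:more}}

(a) We have $\fv\subset\fL$ and $W\in\fL$. Since $g(1-g)U$ and $g(1-g)\partial_\omega$ are in $\fv$, equation \eqref{eq:W} shows that
\[
R'=(1-2g)(\tau-\psi_{\ATO})\,\partial_\gamma\in\fL .
\]
The derivative of $\psi_{\ATO}$ in the direction $\tau\partial_\omega$ is
\[
\kappa=\frac{\E[g(1-g)(\tau-\psi_{\ATO})^2]}{\E[g(1-g)]},
\]
and $\tau$ does not depend on $\gamma$. Hence $[\tau\partial_\omega,R']=-\kappa(1-2g)\partial_\gamma$. So $(1-2g)\partial_\gamma$ is tangent to $S$ wherever $\tau$ is nonconstant. By Lemmas~\ref{lem:hetero} and~\ref{lem:tools}(c), it is tangent everywhere.

Repeated brackets with $\partial_\gamma$ and \eqref{eq:dense} now give $Z^\circ=\frac12\gamma^2\partial_\gamma\in\fg$. For $Z\in\fv$ we have $\dv[Z,Z^\circ]=Z_\gamma$, which can be any smooth function. Every member of $\fa$ therefore differs from a member of $\fg$ by a member of $\fv$, and so $\fg=\fa$. The claim about averages follows from \eqref{eq:grad}. Minimality of $\cD(z)$ is proved as for $\cV(z)$.

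(b) By Lemma~\ref{lem:tools}(a), the fields $B_j$ of \eqref{eq:B} belong to $\fL$. Since $\beta$ and $\tau$ do not depend on $\gamma$,
\[
\ad_{\partial_\gamma}B_j=-u_j(e^{-\gamma}\partial_1+e^\gamma\partial_0),
\qquad
\ad^2_{\partial_\gamma}B_j=u_j(e^{-\gamma}\partial_1-e^\gamma\partial_0).
\]
Thus $u_je^\gamma\partial_0\in\fL$. Its bracket with $e^{-\gamma}l_0\partial_1\in\fv$ gives $u_j\partial_1\in\fL$.

Let $\mathcal A$ be the set of $a\in C(\X)$ such that $aZ\in\fL$ for all $Z\in\fv$. It is a closed linear space containing the constants. Suppose that $a\partial_1\in\fL$ for some $a\in C(\X)$, and that $b\in\mathcal A$. For $Z\in\fv$,
\[
[a\partial_1,\ bZ]=ab\,\frac{\partial Z}{\partial l_1}\in\fL .
\]
Differentiation in $l_1$ maps $\fv$ onto $\fv$, as one sees by integrating the vector potential and the $\omega$-component. Hence $ab\in\mathcal A$. It follows that $\mathcal A$ is an algebra containing each $u_j$, so $\mathcal A=C(\X)$ by the Stone--Weierstrass theorem.

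In particular, each $h\in C(\X;\R^4)$, viewed as a field that does not depend on $z$, belongs to $\fL$. Its flow is $z+th$. Choose $r$ so that $S$ is relatively closed in the open ball of radius $r$ about $z$, and apply Theorem~\ref{thm:nagumo}.\qed

\section{Dimension, Efficiency Bounds and Averages}\label{app:C}

\begin{lemma}\label{lem:thin}
Let $K\subset\R^3$ be compact and Lebesgue null, with connected complement. Then the restrictions to $K$ of smooth divergence-free fields on $\R^3$ are dense in $C(K;\R^3)$.
\end{lemma}

\begin{proof}
Let $\rho$ be an $\R^3$-valued measure on $K$ that annihilates these fields. Then $\curl\rho=0$ as a distribution, so $\Delta\rho=\nabla\dv\rho$, where in this proof $\nabla$ is the Euclidean gradient. Let $\Gamma$ be the fundamental solution of the Laplacian. Since $\rho$ has compact support, $\rho=\nabla w$ with $w=\sum_i(\partial_i\Gamma)*\rho_i$. The function $w$ is locally integrable, because each $\partial_i\Gamma$ is. Its gradient vanishes on the connected open set $\R^3\setminus K$, which has full measure. So $w$ is almost everywhere constant and $\rho=0$. The Hahn--Banach theorem completes the proof.
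\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
(a) By Lemma~\ref{lem:thin}, a field in $\fv$ can take arbitrary values at $N$ given points of $K(\theta)$. If $Z\circ\theta=0$ almost everywhere, then $Z$ vanishes on $K(\theta)$. So the linear space $\{Z\circ\theta:Z\in\fv\}$ has dimension at least $4N$. By Theorem~\ref{thm:main}, it lies in $T_zS$.

(b) The set $K(\theta)=\theta(\X)$ is Lebesgue null, since $\theta$ is Lipschitz and $d\le2$. It is homeomorphic to a closed cube, and the complement of an embedded closed cube in the three-sphere is connected \cite[Proposition 2B.1]{hatcher}. Removing one further point preserves connectedness, so Lemma~\ref{lem:thin} applies. Every continuous function on $\X$ is a continuous function of $\theta$. Hence the closed set $T_zS$ contains $C(\X;\R^4)$, whose scores are dense in $L_0^2(P_z)$.

For the last claim, let $d=3$ and $\theta(x)=x$. Let $h\ge0$ be smooth with compact support in $(0,1)^3$. Preservation of volume and passage to the limit give
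\[
\int_{\X}h(\theta'(x))\,dx\le\int_{\R^3}h\qquad\text{for all }(\theta',\omega')\in\cV(z),
\]
with equality at $z$. The derivative of the left side therefore vanishes on $T_z\cV(z)$:
\[
\int_\X Dh(x)\,(v_\gamma,v_1,v_0)(x)\,dx=0\qquad\text{for all }v\in T_z\cV(z).
\]
Each of these linear conditions is continuous in the $L^2(P_z)$ norm of $s_z(v)$. Nonzero functions $h$ with disjoint supports give infinitely many independent conditions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bounds}]
By the proof of Lemma~\ref{lem:bounds}, $S$ helps none of the listed parameters at $z$ exactly when their fields lie in $T_zS$. In both classes of submodels, this condition defines a relatively closed subset of $S$. If that subset has an interior point $z$, then a relatively open part of $S$ containing $z$ is a ULFS.

In (a) this contradicts Corollary~\ref{cor:size}(a). In (b) it makes $S$ locally nonparametric at $z$, by Theorem~\ref{thm:more}(b) for the first claim and by Corollary~\ref{cor:size}(b) for the second. This is impossible, because all scores of $S$ are orthogonal to the nonzero canonical gradients of the restrictions.
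\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:averages}]
Part (a) is Proposition~\ref{prop:means}. For (b), put $Z=\nabla F$ and $Z^{(k)}=\ad_U^kZ$. We first show that a linear relation among the $Z^{(k)}$ forces $F$ to have the form in (a).

Suppose that $\sum_ka_kZ^{(k)}=0$ for finitely many real $a_k$, not all zero. Let vector fields act on functions on $\R^4$ by differentiation. If $Uh$ is constant, then $Z^{(k)}h=U^k(Zh)$. Along each trajectory of $U$, the function $Zh$ then solves a nontrivial linear differential equation with constant coefficients, so it is an exponential polynomial in $t$. An exponential polynomial with finite limits at both $\pm\infty$ is constant. Indeed, boundedness makes it almost periodic, and an almost periodic function with a limit is constant.

The following four functions $h$ have constant $Uh$:
\[
\begin{array}{lll}
h & Uh & Zh\\[2pt]
\gamma & 0 & F_g\\
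gl_1 & 1 & F_{Q_1}+g(1-g)l_1F_g\\
(1-g)l_0 & -1 & F_{Q_0}-g(1-g)l_0F_g\\
\omega-g\Lambda_1-(1-g)\Lambda_0\ \ & 0\ \ & F-Q_1F_{Q_1}-Q_0F_{Q_0}-g(1-g)(\Lambda_1-\Lambda_0)F_g ,
\end{array}
\]
where $\Lambda_a=\Lambda(l_a)$. Along a trajectory, $g$ is fixed and $l_1,l_0$ are affine in $t$. The pair $(Q_1,Q_0)$ tends to $(1,0)$ as $t\to\infty$ and to $(0,1)$ as $t\to-\infty$.

The first row shows that $F_g$ is constant along trajectories, so $F_g=F_g(g,1,0)=:q(g)$. The second and third rows then show in the same way that $F_{Q_1}$ and $F_{Q_0}$ depend on $g$ only. Their $g$-derivatives are derivatives of $q(g)$ in $Q_1$ and $Q_0$, which vanish. So $F=\bar q(g)+c_1Q_1+c_0Q_0$ with $\bar q'=q$. In the last row, the $t$-derivative of $Zh$ is now
\[
-q(g)\{(1-g)Q_1+gQ_0\}.
\]
This is an exponential polynomial with limits $-q(g)(1-g)$ and $-q(g)g$. The limits must agree, so $q(g)=0$ for $g\ne1/2$, and $q\equiv0$ by continuity. Thus $F$ has the form in (a).

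In case (b), the analytic maps $Z^{(0)},\dots,Z^{(m)}$ are therefore linearly independent for each $m$. Their restrictions to some $m+1$ points of $\R^3$ are independent. By analyticity, the same is true for a dense open set of configurations in $(\R^3)^{m+1}$. Fix $m+1$ distinct points of $\X$. Evaluation at these points is a continuous open map on $C^r(\X;\R^3)$. So for $\theta$ in a dense open set $G_m$, the continuous functions $Z^{(0)}\circ\theta,\dots,Z^{(m)}\circ\theta$ are independent in $\B$. By Baire's theorem, $\bigcap_mG_m$ is dense. If $\theta$ lies in this set and a ULFS $S$ contains $z=(\theta,\omega)$, then $T_zS$ contains every $Z^{(k)}\circ\theta$ by Lemma~\ref{lem:tools}(a). Hence $S$ is not parametric.
\end{proof}

\section{Path Dependence}\label{app:D}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
We construct a suitable path from flows of fields in $\fv$, and then track it by an alternating path. Since the law of $\theta^0(X)$ has no atoms, $K(\theta^0)$ is infinite and $z^0\in\Omega$.

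\medskip\noindent
\emph{Step 1: the endpoint.} At a point where $\psi_{\ATE}=\psi_{\ATT}=c$,
\begin{align*}
s_z(V)&=A(Y-Q_0-c)-(1-A)e^{\gamma}(Y-Q_0),\\
s_z(U)-s_z(V)&=(1-A)(Q_1-Y-c)+Ae^{-\gamma}(Y-Q_1).
\end{align*}
Assign to observation $i$ the nuisance value $\vartheta_i=(\gamma_i,0,0)$. Both outcomes occur among the controls, so $\sum_{A_i=0}e^{\gamma_i}(Y_i-\frac12)$ can be given any real value. The same holds for $\sum_{A_i=1}e^{-\gamma_i}(Y_i-\frac12)$. We can therefore choose the $\gamma_i$ so that both right sides above sum to zero over the sample. Choose also $\vartheta_*\in\R^3$ with $\tau(\vartheta_*)=c$, and a point $k_*\in K(\theta^0)$ different from all $\theta^0(X_i)$.

There is an incompressible deformation $\Phi$ that sends $k_*$ arbitrarily close to $\vartheta_*$ and each $\theta^0(X_i)$ arbitrarily close to $\vartheta_i$. To construct it, perturb the destinations so that they differ from each other and from the starting points. Move one point at a time along a polygonal path that avoids the others. For each segment, cut off the vector potential of a constant field outside a thin neighborhood of the segment.

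Follow these flows, and then the flow of $-|\theta-\Phi(k_*)|^2\partial_\omega$, with $|\cdot|$ the Euclidean norm. As this last flow runs, the law of the nuisance vector converges weakly to the point mass at $\Phi(k_*)$. Hence both effects converge to $\tau(\Phi(k_*))$, and $\E\,g$ converges to $g(\Phi(k_*))$, which is close to $g(\vartheta_*)>0$. The nuisance values at the sample points do not change. We thus obtain a path $y^t=(\Phi_t\circ\theta^0,\omega^t)$, $0\le t\le1$, made of finitely many flows of fields in $\fv$, whose endpoint satisfies (ii) and (iii).

\medskip\noindent
\emph{Step 2: increasing likelihood.} The function $\ell_n(y^t)$ is piecewise $C^1$. Let $L$ bound the absolute value of its derivative. Let $b:\R^3\to[0,1]$ be smooth, equal to one at the points $\theta^0(X_i)$, and supported within distance $\epsilon$ of them. Put
\[
\tilde y^t=y^t+t(L+1)\,(b\circ\theta^0)\,\partial_\omega .
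\]
Then
\[
\ell_n(\tilde y^t)=\ell_n(y^t)+t(L+1)-\log\E_{y^t}\exp\{t(L+1)\,b(\theta^0(X))\}.
\]
As $\epsilon\to0$, we have $b\circ\theta^0\to0$ almost everywhere, because there are no atoms. The last term and its piecewise derivative in $t$ then tend to zero uniformly. Moreover, both effects and $\E\,g$ at $\tilde y^1$ tend to their values at $y^1$. For small $\epsilon$, the function $\ell_n(\tilde y^t)$ is therefore increasing, and $\tilde y^1$ satisfies (ii) and (iii).

\medskip\noindent
\emph{Step 3: tracking.} Take $0=t_0<\dots<t_m=1$. Let $G_k$ be the open set of points of $\Omega$ at distance less than $\delta/8$ from $\tilde y^{t_k}+\R\partial_\omega$. One can pass from $\tilde y^{t_k}$ to $\tilde y^{t_{k+1}}$ by flows of fields in $\fv$. First follow the fields of Step 1 over $[t_k,t_{k+1}]$, which do not depend on $\omega$. Then follow $(L+1)(b\circ\Phi_{t_{k+1}}^{-1})\partial_\omega$ for time $t_{k+1}-t_k$. For a fine enough partition, this passage stays in $G_k$.

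Put $\mathcal R_{-1}=z^0+\R\partial_\omega$. Let $\mathcal R_k$ be the set of points that can be reached from $\mathcal R_{k-1}\cap G_k$ by an alternating path inside $G_k$, and let $S_k=G_k\cap\operatorname{cl}\mathcal R_k$. By continuous dependence on initial conditions, short trajectories of $\pm U$ and $\pm V$ from a point of $S_k$ remain in $S_k$. So $S_k$ is a ULFS for the ATE and the ATT, and it is relatively closed in $G_k$.

If $\tilde y^{t_k}\in S_k$, then Theorems~\ref{thm:main} and~\ref{thm:nagumo} give $\tilde y^{t_{k+1}}\in S_k$. Since $G_{k+1}$ is an open set containing this point, it also lies in $S_{k+1}$. By induction, $\tilde y^1\in\operatorname{cl}\mathcal R_{m-1}$.

Constant shifts of $\omega$ commute with both flows and do not change the law. Up to such a shift, there are thus alternating paths from $z^0$ that run through $G_0,\dots,G_{m-1}$ in order and end arbitrarily close to $\tilde y^1$. They consist of continuous functions on $\X$, because $U$ and $V$ map the closed subspace $C(\X;\R^4)$ into itself. Conditions (ii) and (iii) are open in this subspace, so they hold at a sufficiently close endpoint. Finally, $\ell_n$ is $4$-Lipschitz on $C(\X;\R^4)$. While the path is in its $k$th stage, $\ell_n$ is therefore within $\delta/2$ of $\ell_n(\tilde y^{t_k})$. These values increase with $k$, which gives (i).
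\end{proof}

\end{document}
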